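\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\df}{def}

\title{Multiplicative Noise Removal with Patch Rematching: With High Probability the Practical PARM Algorithm Does Not Converge on Sufficiently Large Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal alternating reweighted minimization (PARM) algorithm of Liu, Lu, Shen, Xu and Xu converges to a critical point of a nonlocal low-rank model when the patch groups are fixed. Its practical version repeats block matching at every iteration. We show that the guarantee does not extend to that version. Fix any model parameters, common to all groups, for which the fidelity term is strongly convex and the search window is not too small; the published values qualify. Groups may be used as they are or with their mean patch subtracted. Take a clean $N$-pixel image with intensities in a fixed compact subset of $(0,\infty)$, and apply independent Gamma noise. For large $N$, with probability at least $1-e^{-cN}$, every critical point, for every choice of groups, violates block matching in at least $cN$ groups. On the same event the practical algorithm, with bounded proximal parameters, fails to converge from every initialization. We also determine the order of the smallest attainable violation. The constant $c>0$ is not explicit and is very small, since it comes from a five-pixel pattern of extreme contrast. For the algorithm without mean subtraction, started from the minimizer of the fidelity term, we give an explicit nonconvergent example with 16-bit dynamic range and the published single-look parameters.
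\end{abstract}

\section{Introduction}

This paper asks whether nonlocal low-rank denoising still converges when its patch groups are updated during the iteration. We study the question for the model and the proximal alternating reweighted minimization (PARM) algorithm that Liu, Lu, Shen, Xu and Xu \cite{LLSXX} designed for multiplicative noise. The answer is negative. On sufficiently large noisy images, the point to which one would like the iteration to converge usually does not exist.

A nonlocal low-rank method collects similar patches by block matching, shrinks the singular values of each patch matrix, and aggregates the results \cite{Dong,Gu}. Matching is unreliable on noisy data, so implementations commonly repeat it on the current estimate; see \cite{Hu} for a recent example in despeckling. Both options appear in \cite{LLSXX}. Algorithm~1 there keeps the groups fixed, and in the experiments takes them from the output of SAR-BM3D \cite{Parrilli}. Algorithm~2, the practical version, needs no pilot estimate. It rematches at every step and is stopped after a prescribed number of iterations.

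The convergence results closest to our question are of two kinds. In the first, the groups are fixed. The convergence of Algorithm~1 of \cite{LLSXX} is of this kind and rests on the Kurdyka--\L ojasiewicz theory \cite{ABS,BST}. Wang et al.\ \cite{Wang} recently proved linear convergence of reweighted shrinkage on a fixed matrix for mildly concave penalties; grouping and aggregation lie outside their analysis. In the second kind, the nonlocal graph is a variable of a single energy, as in adaptive nonlocal total variation \cite{LMZ,PBC}. Block matching does not minimize the low-rank energy, so neither kind covers the practical algorithm.

On the negative side, nonlocal means can be expansive \cite{Chan}, and alternating minimization can fail to converge for specially built smooth convex functions \cite{BP}. The phenomena most like ours come from opinion dynamics. There, nearest-neighbor games may have no pure equilibrium \cite{BGM}, and averaging over state-dependent neighborhoods may cycle \cite{Chazelle,ET}. The idea that choosing a neighbor can undo the reason for choosing it is present in those works. In our setting the agents cannot be placed freely: they are overlapping patches of one image, they interact through singular values, and the rest of the image is arbitrary. We know of no earlier nonconvergence theorem for low-rank denoising with block matching.

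Our results hold under Assumptions (A1)--(A4) below, which cover the parameter values of \cite{LLSXX}. The patch matrices are either left as they are or centered by their mean patch. The contributions are as follows.
\begin{itemize}
\item We construct an open set of local patterns, consisting of five spikes on a flat background. If the data contain one of them, no critical point of the model is consistent with its own block matching, whatever the rest of the image is (Theorem~\ref{thm:local}). This obstruction does not depend on the algorithm.
\item Under independent Gamma noise, a large $N$-pixel image with intensities in a fixed positive range contains $cN$ such patterns with probability at least $1-e^{-cN}$. The practical algorithm then fails to converge from every initialization. This remains true if it rematches rarely but infinitely often, or only up to a small tolerance (Theorem~\ref{thm:main}).
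\item Let $T$ be the singular value threshold and $\tau$ the fidelity weight. For $T$ bounded above and $\tau$ bounded below, the smallest violation of block matching at a critical point has order exactly $T/\tau$, with the same probability (Corollary~\ref{cor:sharp}).
\item These statements are asymptotic and $c$ is very small. We therefore also give an explicit image with ten bright pixels and moderate contrast. On it, the uncentered algorithm with the published single-look parameters does not converge from the minimizer of the fidelity term (Theorem~\ref{thm:example}).
\end{itemize}

Section~\ref{sec:model} describes the model and proves the upper bound on the violation. Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:analysis} contains the construction and the nonconvergence theorems. Section~\ref{sec:example} gives the explicit example, and section~\ref{sec:concl} concludes.

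\section{Nonlocal Low-Rank Model with Variable Patch Groups}\label{sec:model}

We recall the model of \cite{LLSXX}, keeping track of its dependence on the groups.

An image is a function on a square $\Omega=\{0,\dots,\sqrt N-1\}^2$. The patch at position $q$ consists of the $m=p^2$ pixels $q+a$, with offsets $a\in\{0,\dots,p-1\}^2$. Only patches inside $\Omega$ are used. The \emph{references} are the positions in $p_0\mathbb Z^2$, where $p_0$ is the stride. The \emph{window} of a reference $r$ is the set of positions $q$ with $\|q-r\|_\infty\le\omega$. We take $\sqrt N-p$ to be a multiple of $p_0$ and at least $\omega$.

A \emph{grouping} $G$ assigns to each reference $r$ a set $G_r$ of $n$ positions in its window, including $r$. Let $R_r(x)\in\mathbb R^{m\times n}$ have the patches of $x$ at these positions as its columns. The operator $\sum_rR_r^\top R_r$ is multiplication by a function $W$, where $W(i)$ counts the occurrences of pixel $i$ in all groups.

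The mean-zero normalization used in the experiments of \cite{LLSXX} is not specified there. We treat two cases by setting
\[
X_r=R_r(x)C,\qquad C=I_n\quad\text{or}\quad C=I_n-\tfrac1n\mathbf 1\mathbf 1^\top .
\]
The first gives the formulas of \cite{LLSXX} as printed. The second subtracts the mean patch, which is added back at aggregation.

The observation is $v=u\eta$, where $u>0$ is the clean image and the $\eta(i)$ are independent Gamma variables of mean $1$ and variance $1/L$. Up to an additive constant, the objective for the log-image $x$ is
\begin{equation}\label{eq:model}
\Phi_G(x,Y)=\tau\sum_iW(i)\,\varphi\big(x(i)-\log v(i)\big)+\sum_r\Big(\frac12\|Y_r-X_r\|_F^2+\lambda\sum_{l=1}^mg(\sigma_l(Y_r))\Big),
\end{equation}
where $\varphi(t)=t+e^{-t}+\rho(e^{t/2}-\gamma)^2$. As in the experiments of \cite{LLSXX}, all groups share their parameters and the coupling weight is $1$. We assume the following.
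\begin{itemize}
\item[\textbf{(A1)}] $p\ge2$, $\ 1\le p_0\le p$, $\ \omega\ge2p$, and $m\le n\le(\omega+1)^2$.
\item[\textbf{(A2)}] $g\in C^1[0,\infty)$, $g'$ is nonincreasing, $g'(0)>0$, and $g'(s)\to0$ as $s\to\infty$.
\item[\textbf{(A3)}] $\tau,\lambda,\rho>0$, $\ \gamma\ge1$, and $\rho\gamma^4<4096/27$.
\end{itemize}
All settings in \cite{LLSXX}, where $g(s)=\log(s+\varepsilon)$, satisfy these conditions for any stride $p_0\le p$. It does not matter whether the window size $50$ given there is a width or a radius. By (A1), $1\le W\le m(2\omega+1)^2$.

The function $e^t\varphi''(t)$ has minimum $1-27\rho\gamma^4/4096>0$ (cf.\ \cite{Exp}), and $\varphi''(t)\to\infty$ as $|t|\to\infty$. Hence $\kappa:=\min\varphi''>0$. Let $t_*$ minimize $\varphi$, and put
\[
y=\log v+t_*,\qquad h(t)=\varphi'(t+t_*),\qquad \Lambda=\lambda g'(0),\qquad T=\min_{s\ge0}\big(s+\lambda g'(s)\big).
\]
Then $y$ minimizes the fidelity term, $h(0)=0$, $h'\ge\kappa$, and $0<T\le\Lambda$. For the logarithmic penalty with $\lambda\ge\varepsilon^2$, the threshold is $T=2\sqrt\lambda-\varepsilon$.

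Up to the factor $L-\frac12$, the similarity measure of \cite{LLSXX,Parrilli} for the image $e^x$ is
\[
d_x(r,q)=\sum_a\psi\big(x(r+a)-x(q+a)\big),\qquad \psi(t)=2\log\big(2\cosh\tfrac t2\big)=|t|+2\log(1+e^{-|t|}).
\]

\begin{definition}[Matching defect]
The \emph{defect} $\df_r(x,G)$ is the least $\delta\ge0$ such that $d_x(r,q)\le d_x(r,q')+\delta$ for all $q\in G_r$ and all $q'\notin G_r$ in the window of $r$.
\end{definition}

Thus $G$ is a possible output of block matching on $e^x$ exactly when all defects vanish. Since $|\psi'|\le1$,
\begin{equation}\label{eq:lip}
|\df_r(x,G)-\df_r(x',G)|\le4m\|x-x'\|_\infty .
\end{equation}

Critical points are defined by the limiting subdifferential, as in \cite{LLSXX}. We use two facts about a function $f:\mathbb R^m\to\mathbb R$ that is invariant under permutations and sign changes. First, $\partial(f\circ\sigma)(Y)$ consists of the matrices $U\diag(d)V^\top$, where $d\in\partial f(\sigma(Y))$ and $U\diag(\sigma(Y))V^\top$ is a singular value decomposition (SVD) of $Y$ \cite{LS}. Second, $f\circ\sigma$ is convex if $f$ is \cite{Lewis}.

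\begin{lemma}\label{lem:crit}
Put $F_r=X_r-Y_r$. The pair $(x,Y)$ is critical for $\Phi_G$ if and only if
\begin{equation}\label{eq:balance}
\tau h(x-y)+W^{-1}\sum_rR_r^\top F_r=0
\end{equation}
and each $X_r$ has an SVD $\sum_l\sigma_l\mathbf u_l\mathbf v_l^\top$ for which
\begin{equation}\label{eq:spectral}
F_r=\sum_lf_l\mathbf u_l\mathbf v_l^\top,\qquad 0\le f_l\le\min\{\sigma_l,\Lambda\},\qquad f_l=\lambda g'(\sigma_l-f_l)\ \text{ if }f_l<\sigma_l .
\end{equation}
In that case $f_l=\sigma_l$ whenever $\sigma_l<T$, and $\|x-y\|_\infty\le\max_r\|F_r\|_2/(\tau\kappa)\le\Lambda/(\tau\kappa)$.
\end{lemma}

\begin{proof}
By the subdifferential formula, criticality in $Y_r$ means that $F_r=\sum f_l\mathbf u_l\mathbf v_l^\top$ for an SVD $Y_r=\sum s_l\mathbf u_l\mathbf v_l^\top$, with $f_l=\lambda g'(s_l)$ if $s_l>0$ and $|f_l|\le\Lambda$ if $s_l=0$. In the latter case we may change the sign of $\mathbf v_l$ so that $f_l\ge0$. After reordering, this is \eqref{eq:spectral} with $\sigma_l=s_l+f_l$. It implies $F_rC=F_r$, so criticality in $x$ is \eqref{eq:balance}.

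If $s_l>0$, then $\sigma_l=s_l+\lambda g'(s_l)\ge T$. The last bound holds because, at each pixel, the second term of \eqref{eq:balance} is an average of entries of the $F_r$.
\end{proof}

A defect of order $T/\tau$ can always be attained.

\begin{proposition}[Upper bound]\label{prop:upper}
Suppose (A1)--(A3) hold. For every $v>0$ there are a grouping $G$ and a critical point $(x,Y)$ of $\Phi_G$ with $\df_r(x,G)\le4mT/(\tau\kappa)$ for all $r$.
\end{proposition}

\begin{proof}
Obtain $G$ by block matching on $e^y$. Put $s(\sigma)=0$ for $\sigma<T$. For $\sigma\ge T$, let $s(\sigma)$ be the largest solution of $s+\lambda g'(s)=\sigma$. Then $s(\cdot)$ is nondecreasing. Moreover $0\le\sigma-s(\sigma)\le T$, because $\lambda g'(s(\sigma))\le\lambda g'(s(T))\le T$ for $\sigma\ge T$.

The function $H(X)=\sum_l\int_0^{\sigma_l(X)}s(t)\,dt$ is convex and at most $\frac12\|X\|_F^2$. Hence
\[
\tau\sum_iW(i)\varphi\big(x(i)-\log v(i)\big)+\sum_r\Big(\frac12\|X_r\|_F^2-H(X_r)\Big)
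\]
is coercive and has a minimizer $x$. From an SVD of each $X_r$ form $Y_r=\sum s(\sigma_l)\mathbf u_l\mathbf v_l^\top\in\partial H(X_r)$. Then \eqref{eq:spectral} holds and $\|F_r\|_2\le T$.

Replace $H$ in the $r$th term by its supporting affine function with slope $Y_r$. This gives a smooth majorant that touches at $x$, so its gradient vanishes there, which is \eqref{eq:balance}. Lemma~\ref{lem:crit} and \eqref{eq:lip} finish the proof.
\end{proof}

\section{Practical PARM Algorithm}\label{sec:alg}

Algorithm~\ref{alg} allows a rematching schedule $\mathcal K$ and a tolerance $\delta\ge0$. Algorithm~2 of \cite{LLSXX} is the case $\mathcal K=\{0,1,2,\dots\}$, $\delta=0$, run here without an iteration limit. Equation \eqref{eq:update} is the optimality condition of its proximal step.

\begin{algorithm}[ht]
\caption{PARM with rematching}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0$ and weights $w^0_{r,l}\ge0$
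\For{$k=0,1,2,\dots$}
\State If $k\in\mathcal K$, take any $G^k$ with $\max_r\df_r(x^k,G^k)\le\delta$; otherwise keep $G^k=G^{k-1}$
\State Form $R_r$ and $W$ from $G^k$, and an SVD $X^k_r=R_r(x^k)C=\sum_l\sigma^k_{r,l}\mathbf u_l\mathbf v_l^\top$ for each $r$
\State Set $s^{k+1}_{r,l}=(\sigma^k_{r,l}-\lambda w^k_{r,l})_+$ and $w^{k+1}_{r,l}=g'(s^{k+1}_{r,l})$
\State Set $Y_r^{k+1}=\sum_ls^{k+1}_{r,l}\mathbf u_l\mathbf v_l^\top$ and $F_r^k=X_r^k-Y_r^{k+1}$
\State Solve \eqref{eq:update} for $x^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The image update is
\begin{equation}\label{eq:update}
(\beta_k+1)(x^{k+1}-x^k)+\tau h(x^{k+1}-y)+W^{-1}\sum_rR_r^\top F^k_r=0 .
\end{equation}
Our last assumption concerns the algorithm.
\begin{itemize}
\item[\textbf{(A4)}] The set $\mathcal K$ is infinite and contains $0$, and $0\le\beta_k\le\beta_+$ for a fixed $\beta_+<\infty$.
\end{itemize}
From now on, $E=1+\Lambda/(\tau\kappa)$.

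\begin{lemma}\label{lem:bounded}
Suppose (A1)--(A4) hold. For all large $k$, we have $\|x^k-y\|_\infty\le E$ and $\max_r\df_r(x^k,G^k)\le\delta+8mE$.
\end{lemma}

\begin{proof}
For $k\ge1$ we have $\|F_r^k\|_2\le\Lambda$, so \eqref{eq:update} gives
\[
(\beta_k+1+\tau\kappa)\|x^{k+1}-y\|_\infty\le(\beta_k+1)\|x^k-y\|_\infty+\Lambda .
\]
Hence the positive part of $\|x^k-y\|_\infty-\Lambda/(\tau\kappa)$ decays geometrically. For large $k$, the grouping $G^k$ was therefore chosen at an iterate within $2E$ of $x^k$. Now apply \eqref{eq:lip}.
\end{proof}

\section{Nonconvergence Analysis}\label{sec:analysis}

Assumptions (A1)--(A3) hold throughout this section.

The construction works as follows. Two nearly identical patches lie in one group, and the low-rank term pulls a pixel $i_1$ of the first down toward its counterpart in the second. This pull brings $i_1$ just close enough to a third pixel $i_0$ to enter the groups of $i_0$. Entering them raises the fidelity weight $W(i_1)$. The pixel then moves back toward its datum and no longer qualifies. The main work is to show that overlapping patches, ties in the background, and the rest of the image cannot interfere.

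\subsection{A five-pixel pattern}

Let $a^*=(p-1,p-1)$ and $D=p_0\lceil p/p_0\rceil$, so that $p\le D<2p\le\omega$. Define two \emph{anchors} $r_1,r_2$, two \emph{loads} $i_1,i_2$ and a \emph{probe} $i_0$ by
\[
r_1=(0,0),\qquad r_2=(D,-D),\qquad i_1=r_1+a^*,\qquad i_2=r_2+a^*,\qquad i_0=(0,\omega+p-1).
\]
We call these five pixels the \emph{spikes}, and call a patch \emph{flat} if it contains none of them. The coordinates give two facts.
\begin{itemize}
\item The only patches containing two spikes are those at the references $r_1$ and $r_2$. They have an anchor at offset $0$ and a load at offset $a^*$.
\item $\|r_1-r_2\|_\infty=\|i_1-i_2\|_\infty\le\omega$ and $\|i_0-i_1\|_\infty=\omega<\|i_0-i_2\|_\infty$.
\end{itemize}
Let $W_0\in[2,2m]$ be the number of references whose patch contains a load. Set
\begin{equation}\label{eq:const}
\kappa_1=\max_{|t|\le1}h'(t),\qquad\Gamma=2+\frac2{\tau\kappa},\qquad z_0=\frac{\min\{T,1\}}\Gamma,\qquad\delta_*=\frac{\min\{T,1\}}{6m^2\kappa_1\tau\Gamma^3}.
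\end{equation}

\begin{lemma}\label{lem:spring}
For each integer $\chi\ge0$ the system
\begin{equation}\label{eq:spring}
\tau(W_0+\chi)h(\xi-z_0)+\frac{\xi-\xi'}2=0,\qquad \tau W_0h(\xi')-\frac{\xi-\xi'}2=0
\end{equation}
has a unique solution. Its first component $\xi_\chi$ increases with $\chi$, and $\xi_1-\xi_0>2\delta_*$.
\end{lemma}

\begin{proof}
With $t=(\xi-\xi')/2$, the system is equivalent to $\xi=2t+h^{-1}(t/(\tau W_0))$ together with
\[
\Psi_\chi(t):=2t+h^{-1}\Big(\frac t{\tau W_0}\Big)-h^{-1}\Big(\frac{-t}{\tau(W_0+\chi)}\Big)=z_0 .
\]
We have $\Psi_\chi(0)=0$ and $2\le\Psi_\chi'\le\Gamma$, so there is a unique root $t_\chi\ge z_0/\Gamma$. For $t>0$, $\Psi_\chi(t)$ decreases with $\chi$. Hence $t_\chi$ and $\xi_\chi$ increase.

The three terms of $\Psi_0(t_0)$ are positive and sum to $z_0\le1$. Thus $(h^{-1})'\ge1/\kappa_1$ on $[-t_0/(\tau W_0),0]$, and
\[
\Gamma(t_1-t_0)\ge\Psi_0(t_0)-\Psi_1(t_0)\ge\frac{t_0}{\kappa_1\tau W_0(W_0+1)}\ge\frac{z_0}{5m^2\kappa_1\tau\Gamma}.
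\]
Therefore $\xi_1-\xi_0\ge2(t_1-t_0)>2\delta_*$.
\end{proof}

For an integer $\nu\ge1$, define functions $b_\nu$ and $z$ on $\mathbb Z^2$ that vanish except for the values
\begin{gather*}
b_\nu(r_1)=b_\nu(r_2)=-\nu^2,\qquad b_\nu(i_1)=b_\nu(i_2)=2\nu,\qquad b_\nu(i_0)=\nu,\\
z(i_1)=z_0,\qquad z(i_0)=(\xi_0+\xi_1)/4 .
\end{gather*}

\begin{definition}[Marked boxes]
A \emph{$\nu$-box} is a set $j+\{-\nu,\dots,\nu\}^2\subset\Omega$ with $j\in p_0\mathbb Z^2$. It is \emph{marked} if $|y(j+i)-b_\nu(i)-z(i)|<1/\nu$ whenever $\|i\|_\infty\le\nu$.
\end{definition}

We argue by compactness. Let $\nu\to\infty$ along some sequence. For each $\nu$ take data $y$ with a marked $\nu$-box, an image $x$, a grouping $G$ and matrices $F_r$. The domain may depend on $\nu$, and we translate the center of the box to the origin. For a fixed reference $r$ and large $\nu$, all patches in the window of $r$ lie in the box.

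Put $l_r=0$ if the patch at $r$ is flat, $l_{r_1}=2$, and $l_r=1$ otherwise. We consider three conditions on the sequence.
\begin{itemize}
\item[\textbf{(H1)}] \textbf{Coarse matching.} $\|x-y\|_\infty\le E$, and $\df_r(x,G)$ stays bounded for each fixed $r$.
\item[\textbf{(H2)}] \textbf{Balance.} The left side of \eqref{eq:balance} tends to zero at each fixed pixel. For each $r$, there is an SVD $X_r=\sum\sigma_l\mathbf u_l\mathbf v_l^\top$ with $F_r=\sum f_l\mathbf u_l\mathbf v_l^\top$, where $0\le f_l\le\sigma_l$, and $f_l\to0$ for $l\le l_r$.
\item[\textbf{(H3)}] \textbf{Thresholding.} For each $r$ and all large $\nu$, $f_l=\sigma_l$ for $l>l_r$.
\end{itemize}
The next three subsections show that these conditions force a defect larger than $\delta_*$. We then verify them for critical points and for slowly moving iterates.

\subsection{Coarse matching condition}

\begin{proposition}\label{prop:groups}
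Suppose (H1) holds, and fix $r$. For large $\nu$, the group $G_r$ contains a flat patch and omits a flat patch of its window. Its other members are given by the following table.
\begin{center}
\begin{tabular}{ll}
\hline
The patch at $r$ contains & Nonflat members of $G_r$\\
\hline
no spike & none\\
an anchor at offset $a\ne0$ & $r_1-a,\ r_2-a$\\
$i_1$ at offset $a$ & $i_1-a,\ i_2-a,\ i_0-a$\\
$i_2$ at offset $a$ & $i_1-a,\ i_2-a$\\
$i_0$ at offset $a$ & $i_0-a$, and possibly $i_1-a$ if $a\ne a^*$\\
\hline
\end{tabular}
\end{center}
The matrix $B_r=R_r(b_\nu)C$ has rank $l_r$, and its pseudoinverse $B_r^+$ tends to zero. Consequently $\sigma_l(X_r)\to\infty$ for $l\le l_r$, while $\sigma_l(X_r)$ is bounded for $l>l_r$.
\end{proposition}

\begin{proof}
Write $b[q]$ for the patch of $b_\nu$ at $q$. Since $x-b_\nu$ is bounded on the box, $d_x(r,q)=\|b[r]-b[q]\|_1+O(1)$. Call
\[
\|b[r]-b[q]\|_1-\|b[r]\|_1
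\]
the \emph{excess} of $q$. Flat patches have excess zero. A nonflat patch has excess $\|b[q]\|_1\ge\nu$, unless it and $b[r]$ have spikes of the same sign at the same offset. By the two facts above, the exceptions within the window are these.
\begin{itemize}
\item The patches listed unconditionally in the table have excess at most $-\nu$.
\item If $r=i_0-a$, then $i_1-a$ has excess $0$ for $a\neq a^*$, and excess $\nu^2$ for $a=a^*$.
\end{itemize}

The window has at least $(2\omega+1)^2-5m>n$ flat patches, so one is omitted. As the defect is bounded, $G_r$ has no member of positive excess for large $\nu$. It therefore has at most three nonflat members. Since $n\ge4$, it contains a flat patch. Boundedness of the defect then forces it to contain every patch of negative excess. This proves the table.

Order the columns as in the table, with the flat ones last. Let $\mathbf e_a\in\mathbb R^m$ be the unit vector of offset $a$. If $r$ is flat, then $B_r=0$. If $r$ has a single spike at offset $a$, then $B_r=\mathbf e_a\mathbf t^\top C$, where $\mathbf t$ has a zero entry and an entry of modulus at least $\nu$. Finally,
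\begin{align*}
B_{r_1}&=-\nu^2\mathbf e_0(1,1,0,0,\dots,0)C+\nu\mathbf e_{a^*}(2,2,1,0,\dots,0)C,\\
B_{r_2}&=(-\nu^2\mathbf e_0+2\nu\mathbf e_{a^*})(1,1,0,\dots,0)C .
\end{align*}
The two row vectors in $B_{r_1}$ and $\mathbf 1^\top$ are linearly independent because $n\ge4$. In each case the rank is $l_r$ and the nonzero singular values tend to infinity. The last assertion follows from Weyl's inequality, since $X_r-B_r$ is bounded.
\end{proof}

\subsection{Balance condition}

We first pass to a limit problem on $\mathbb Z^2$. Put $\mathbf c=(1,-1,0,\dots,0)^\top\in\mathbb R^n$.

\begin{lemma}\label{lem:limit}
Suppose (H1) and (H2) hold. Every subsequence has a further subsequence along which each $G_r$ is eventually constant, $x-b_\nu$ converges pointwise to a bounded function $\zeta$, and each $F_r$ converges to some $\bar F_r$. There are orthogonal projectors $P_r,Q_r$ such that $\Pi_r(\cdot)=P_rR_r(\cdot)Q_r$ has the following properties.
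\begin{enumerate}
\item[(a)] $\sum_{l>l_r}\sigma_l\mathbf u_l\mathbf v_l^\top\to\Pi_r(\zeta)$, $\quad\bar F_r=P_r\bar F_rQ_r$, \ and \ $\langle\bar F_r,\Pi_r(\zeta)\rangle\ge\|\bar F_r\|_F^2$.
\item[(b)] $\tau Wh(\zeta-z)+\sum_rR_r^\top\bar F_r=0$ on $\mathbb Z^2$.
\item[(c)] If $\zeta'$ is supported on the spikes, then $\Pi_r(\zeta')=0$ for $r\ne r_2$, and
\[
\Pi_{r_2}(\zeta')=\tfrac12\big(\zeta'(i_1)-\zeta'(i_2)\big)\,\mathbf e_{a^*}\mathbf c^\top .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each $F_r$ is bounded, by (H2) and Proposition~\ref{prop:groups}. A diagonal argument gives the subsequence, and we may also assume that the limits
\[
P_r=\lim(I-B_rB_r^+),\qquad Q_r=\lim(C-B_r^+B_r)
\]
exist. They are orthogonal projectors, and $CQ_r=Q_r$. Assertion (b) is the limit of (H2).

(a) Fix $r$ and drop it from the notation. Write $X=B+Z$, so that $Z\to R(\zeta)C$. Put
\[
P'=I-\sum_{l\le l_r}\mathbf u_l\mathbf u_l^\top,\qquad Q'=C-\sum_{l\le l_r}\mathbf v_l\mathbf v_l^\top,\qquad X'=\sum_{l>l_r}\sigma_l\mathbf u_l\mathbf v_l^\top .
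\]
Then $X'=P'X=XQ'$ is bounded, and hence so are $P'B$ and $BQ'$. Since $B^+\to0$,
\[
P'BB^+\to0,\qquad B^+BQ'\to0,\qquad P'BQ'=(P'B)B^+(BQ')\to0 .
\]
Orthogonal projectors $S_1,S_2$ of equal rank satisfy $\|S_1-S_2\|_F^2=2\|(I-S_1)S_2\|_F^2$. The first two limits therefore give $P'\to P$ and $Q'\to Q$. The third then gives $X'=P'BQ'+P'ZQ'\to\Pi(\zeta)$.

The matrix $F'=\sum_{l>l_r}f_l\mathbf u_l\mathbf v_l^\top$ tends to $\bar F$. It satisfies $F'=P'F'Q'$ and $\langle F',X'\rangle\ge\|F'\|_F^2$, because $0\le f_l\le\sigma_l$. Passing to the limit proves (a).

(c) Let $r\ne r_2$. By the formulas for $B_r$, every row $a$ of $R_r$ that contains a spike has $\mathbf e_a$ in the range of $B_r$. So $P_rR_r(\zeta')=0$.

For $r=r_2$ we have $P_r=I-\mathbf e_0\mathbf e_0^\top$, which removes the row of the anchors. Moreover $Q_r$ annihilates $(1,1,0,\dots,0)^\top$ and fixes $\mathbf c$, for both choices of $C$. The formula follows.
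\end{proof}

The next estimate removes the influence of the image outside the box. It uses the familiar device of testing an equation against a slowly decaying exponential weight.

\begin{proposition}\label{prop:energy}
Suppose (H1) and (H2) hold. Every limit $\zeta$ in Lemma~\ref{lem:limit} is square summable. For each $r$, $\limsup_\nu\sigma_{l_r+1}(X_r)<T/2$.
\end{proposition}

\begin{proof}
Put $\tilde\zeta=\zeta-z$. For $0<\theta<1$ let $\alpha(i)=(1+\theta)^{-\|i\|_\infty/(\omega+p)}$. If pixel $i$ occurs in $G_r$, then $|\alpha(i)/\alpha(r)-1|\le\theta$ and $\alpha(r)\le2\alpha(i)$. By Lemma~\ref{lem:limit}(a),
\begin{align*}
-\langle\bar F_r,R_r(\alpha\tilde\zeta)\rangle&\le\alpha(r)\Big(-\|\bar F_r\|_F^2+\|\bar F_r\|_F\big(\|\Pi_r(z)\|_F+\theta\|R_r(\tilde\zeta)\|_F\big)\Big)\\
&\le\frac{\alpha(r)}2\Big(\|\Pi_r(z)\|_F^2+\theta^2\|R_r(\tilde\zeta)\|_F^2\Big).
\end{align*}
By (c), $\sum_r\|\Pi_r(z)\|_F^2=z_0^2/2$.

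Multiply (b) by $\alpha\tilde\zeta$ and sum over $\mathbb Z^2$. All sums converge absolutely, since $\zeta$, $W$ and $\|\bar F_r\|_F\le\|\Pi_r(\zeta)\|_F$ are uniformly bounded. We obtain
\[
\tau\kappa\sum_i\alpha W\tilde\zeta^2\le\frac{z_0^2}4+\theta^2\sum_i\alpha W\tilde\zeta^2 .
\]
Absorbing the last term and letting $\theta\to0$ gives $\sum_iW\tilde\zeta^2\le z_0^2/(4\tau\kappa)$. Hence $\zeta$ is square summable, and
\[
\|\Pi_r(\zeta)\|_F\le\|\Pi_r(z)\|_F+\|R_r(\tilde\zeta)\|_F\le\frac{z_0}{\sqrt2}+\frac{z_0}{2\sqrt{\tau\kappa}}<\frac{z_0\Gamma}2\le\frac T2 .
\]
This bound does not depend on the subsequence, so (a) gives the last claim.
\end{proof}

\subsection{Thresholding condition}

Let $\mathcal S$ be the set of references of the form $i_0-a$ with $a\ne a^*$. It is nonempty, because $i_0$ lies in the patch of a reference with first coordinate $0$.

\begin{proposition}\label{prop:defect}
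Suppose (H1)--(H3) hold. Then $\limsup_\nu\max_{r\in\mathcal S}\df_r(x,G)>\delta_*$.
\end{proposition}

\begin{proof}
Pass to a subsequence as in Lemma~\ref{lem:limit}. By (H3), $\bar F_r=\Pi_r(\zeta)$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is supported on the spikes and $\zeta''$ vanishes on them. Then $\langle\Pi_r(\zeta'),R_r(\zeta'')\rangle=0$ by (c). Since $\zeta$ is square summable, we may multiply (b) by $\zeta''$ and sum:
\[
\tau\sum_iW\,h(\zeta'')\zeta''+\sum_r\|\Pi_r(\zeta'')\|_F^2=0 .
\]
Thus $\zeta''=0$, and (c) describes all the $\bar F_r$.

Let $\chi$ be the number of $r=i_0-a\in\mathcal S$ whose group contains $i_1-a$. By the table, $W(i_1)=W_0+\chi$ and $W(i_2)=W_0$. Equation (b) at the probe gives $\zeta(i_0)=z(i_0)$. At the two loads it is the system \eqref{eq:spring}, so $\zeta(i_1)=\xi_\chi$.

Take $r=i_0-a\in\mathcal S$ and any flat $q$ in its window. Since $\psi(t)-|t|\to0$ as $|t|\to\infty$,
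\[
d_x(r,i_1-a)-d_x(r,q)\ \longrightarrow\ \zeta(i_1)-2\zeta(i_0)=\xi_\chi-\frac{\xi_0+\xi_1}2 .
\]
We now use Lemma~\ref{lem:spring}. If $\chi=0$, the limit is less than $-\delta_*$, although $G_r$ omits $i_1-a$ and contains a flat patch. If $\chi\ge1$, the limit exceeds $\delta_*$, although for some $r\in\mathcal S$ the group contains $i_1-a$ and omits a flat patch. Both cases give the claim.
\end{proof}

\subsection{Nonconvergence results}

\begin{theorem}[Local obstruction]\label{thm:local}
Suppose (A1)--(A3) hold, and fix $\beta_+$. There is an integer $\nu$, depending only on the parameters, such that every marked $\nu$-box $\mathcal B$ in any image has the following properties.
\begin{enumerate}
\item[(a)] For every grouping $G$ and every critical point $(x,Y)$ of $\Phi_G$, some reference $r\in\mathcal B$ has $\df_r(x,G)>\delta_*$.
\item[(b)] For every run of Algorithm~\ref{alg} with (A4) and $\delta\le\delta_*$, and all large $k\in\mathcal K$, some pixel $i\in\mathcal B$ satisfies
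\[
\max\big\{|x^k(i)-x^{k-1}(i)|,\ |x^{k+1}(i)-x^k(i)|\big\}>1/\nu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We show that each assertion holds for all large $\nu$.

(a) Otherwise there is a sequence of counterexamples with $\nu\to\infty$. By Lemma~\ref{lem:crit} it satisfies (H1). For $l\le l_r$ we have $\sigma_l\to\infty$ by Proposition~\ref{prop:groups}, so \eqref{eq:spectral} gives $f_l\le\lambda g'(\sigma_l-\Lambda)\to0$. Hence (H2) holds. For $l>l_r$, Proposition~\ref{prop:energy} gives $\sigma_l<T$ eventually, so $f_l=\sigma_l$. This is (H3), and Proposition~\ref{prop:defect} yields a contradiction.

(b) Again take counterexamples with $\nu\to\infty$. In each, choose $k\in\mathcal K$, $k\ge3$, at which the inequality fails on the whole box, and so large that the bounds of Lemma~\ref{lem:bounded} hold from step $k-2$ onward. Then $(x^j,G^j)$ satisfies (H1) for each of $j=k-2,k-1,k$.

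Fix $r$, and let $j\in\{k-1,k\}$. The coefficients of $F_r^j$ are $f_l=\min\{\sigma^j_{r,l},\lambda g'(s^j_{r,l})\}$. For $l\le l_r$, Proposition~\ref{prop:groups} at step $j-1$ gives
\[
s^j_{r,l}\ge\sigma^{j-1}_{r,l}-\Lambda\to\infty ,
\]
so $f_l\to0$. Also $|x^{j+1}-x^j|\le1/\nu$ on the box, $\beta_j\le\beta_+$, and $h$ is uniformly continuous on $[-E,E]$. By \eqref{eq:update}, condition (H2) therefore holds at both steps.

For $l>l_r$ and large $\nu$, Proposition~\ref{prop:energy} now gives $\sigma^{k-1}_{r,l}<T/2$ and $\sigma^k_{r,l}<T/2$. By the definition of $T$,
\[
\lambda g'(s^k_{r,l})\ge T-s^k_{r,l}\ge T-\sigma^{k-1}_{r,l}>\sigma^k_{r,l}.
\]
So (H3) holds at step $k$. Since all defects at that step are at most $\delta_*$, this contradicts Proposition~\ref{prop:defect}.
\end{proof}

\begin{theorem}[Nonconvergence on large images]\label{thm:main}
Suppose (A1)--(A3) hold. Fix $\beta_+$, $L\ge1$ and $0<u_-\le u_+<\infty$. There are $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and every clean image with values in $[u_-,u_+]$, with probability at least $1-e^{-cN}$ both assertions below hold.
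\begin{enumerate}
\item[(a)] For every grouping $G$ and every critical point $(x,Y)$ of $\Phi_G$, at least $cN$ references have $\df_r(x,G)>\delta_*$.
\item[(b)] Every run of Algorithm~\ref{alg} with (A4) and $\delta\le\delta_*$, from any initialization, satisfies
\[
\|x^k-x^{k-1}\|_2^2+\|x^{k+1}-x^k\|_2^2\ge cN\qquad\text{for all large }k\in\mathcal K .
\]
In particular, $\{x^k\}$ does not converge.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\nu$ from Theorem~\ref{thm:local}. For large $N$ the domain contains $J\ge c_1N$ disjoint $\nu$-boxes, where $c_1>0$ is a constant.

We have $y=\log u+\log\eta+t_*$. A box is thus marked exactly when each of its variables $\log\eta(i)$ lies in a prescribed interval of length $2/\nu$. These intervals lie in a bounded set independent of $N$ and $u$, and $\log\eta(i)$ has a positive continuous density on $\mathbb R$. So the boxes are marked independently, each with probability at least a constant $c_2>0$.

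By the Chernoff bound, at least $c_2J/2$ boxes are marked, except with probability at most $e^{-c_2J/8}$. Apply Theorem~\ref{thm:local} to each of them, and take $c=c_1c_2/(8\nu^2)$.
\end{proof}

Let $\delta_{\min}(v)$ be the infimum of $\max_r\df_r(x,G)$ over all groupings $G$ and all critical points of $\Phi_G$.

\begin{corollary}[Order of the optimal defect]\label{cor:sharp}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-e^{-cN}$,
\[
\frac{\min\{T,1\}}{6m^2\kappa_1\Gamma^3\,\tau}\le\delta_{\min}(v)\le\frac{4mT}{\kappa\,\tau}.
\]
For $T\le T_0$ and $\tau\ge\tau_0>0$, both bounds equal $T/\tau$ up to factors depending only on $p,\rho,\gamma,T_0,\tau_0$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(a) with Proposition~\ref{prop:upper}, and use $2\le\Gamma\le2+2/(\tau_0\kappa)$.
\end{proof}

\section{An Explicit Example}\label{sec:example}

Section~\ref{sec:analysis} uses extreme contrast in order to control all critical points and all initializations. For a single natural initialization, much less contrast is enough.

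We take $C=I_n$, $g(s)=\log(s+\varepsilon)$, and the single-look values of \cite{LLSXX}:
\[
p=10,\quad n=150,\quad\lambda=2.6,\quad\beta_k=\beta=1.001,\quad\tau=\beta/50,\quad\rho=0.01,\quad\varepsilon=10^{-10}.
\]
We allow any $\gamma\in[1,4]$; the published value is $4$. The radius is any $\omega\ge25$, and the stride is any divisor of $10$. Exact block matching is done at every step. The reference is always kept, and other ties go to the lexicographically first position.

The initialization is $x^0=y$ and $w^0_{r,l}=g'(\sigma^0_{r,l})$. Thus $e^{x^0}$ is the noisy image times $e^{t_*}$. This factor is $1$ for $\gamma=1$ and about $1.03$ for $\gamma=4$.

Let $v=e^{-t_*}$ except at ten \emph{bright} pixels, all farther than $3\omega$ from the boundary. In translated coordinates they are as follows.
\begin{center}
\begin{tabular}{clr}
\hline
Type $j$ & Positions & Intensity $v_j$\\
\hline
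1 & $(0,0)$ & $200$\\
2 & the eight other points of $\{0,-10,-20\}^2$ & $4000$\\
3 & $(\omega,\omega)$ & $57000$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:example}
With these settings and this initialization, the sequence $\{x^k\}$ does not converge.
\end{theorem}

\begin{proof}
We have $\varphi'(t)=1-e^{-t}+0.01(e^t-\gamma e^{t/2})$. The last bracket is at least $-4$, and it is nonpositive for $t\le2\log\gamma$. Since $\varphi'(2\log\gamma)\ge0$, we have $t_*\le2\log\gamma$. Therefore
\begin{equation}\label{eq:phib}
0.96-e^{-t}\le\varphi'(t)\le1-e^{-t}\qquad(t\le t_*).
\end{equation}
In particular $e^{t_*}\le1/0.96$. So the values $y_j=\log v_j+t_*$ satisfy $y_1<5.4$ and $y_2<8.4$.

\emph{Step 1: an invariant set.} We show by induction that $x^k$ vanishes off the bright pixels and takes one value $x_j$ on each type, with
\begin{equation}\label{eq:box}
4.2\le x_1\le y_1,\qquad7\le x_2\le y_2,\qquad8.3\le x_3\le y_3 ,
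\end{equation}
and that $w^k_{r,1}\le1/9$ for all references containing a bright pixel. The claims about $x^k$ hold at $k=0$. The claim about $w^0$ follows from the bound $\sigma\ge9.3$ below.

A patch contains at most one bright pixel, and every window has more than $n$ zero patches. A zero reference thus selects only zero patches. Suppose a reference has the value $t>0$ at offset $a$. A nonzero patch is closer to it than a zero patch exactly when it has a value in $(0,2t)$ at the same offset. By \eqref{eq:box}, the groups are as follows.
\begin{itemize}
\item A reference of type 2 selects the nine pixels of types 1 and 2.
\item A reference of type 3 selects the pixels of types 1 and 3.
\item A reference of type 1 selects the nine pixels of types 1 and 2. It also selects the pixel of type 3 exactly when $x_3<2x_1$. At equality that patch loses the tie, being last in the window.
\end{itemize}

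Each of these matrices has one nonzero row. Its singular value satisfies $\sigma^2\ge409.64$ for types 1 and 2, and $\sigma^2\ge86.53$ for type 3. So $\sigma\ge9.3$, while $\lambda w^k_{r,1}\le0.289$. The new singular value is therefore at least $0.968\sigma\ge9$, which preserves the bound on the weights. Moreover $F^k_r=\theta^k_rX^k_r$ with $\theta_r^k=\lambda w_{r,1}^k/\sigma_{r,1}^k$. As $129.8<\lambda/\tau<129.9$,
\begin{equation}\label{eq:theta}
\frac{129}{\sigma_{r,1}^k\sigma_{r,1}^{k-1}}\le\frac{\theta_r^k}\tau\le\frac{135}{\sigma_{r,1}^k\sigma_{r,1}^{k-1}},\qquad\text{where }\sigma^{-1}_{r,1}:=\sigma^0_{r,1}.
\end{equation}

By \eqref{eq:update}, the background stays zero, and the next value $x_j^+$ solves
\begin{equation}\label{eq:reduced}
(\beta+1)x_j^++\tau\varphi'(x_j^+-\log v_j)=(\beta+1-\tau\vartheta_j)x_j .
\end{equation}
Here $\vartheta_j$ is the average of $\theta^k_r/\tau$ over the groups containing the pixel. The eight pixels of type 2 lie in the same groups, so they remain equal. Each bright pixel lies in the same number of reference patches, so \eqref{eq:theta} gives
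\[
\vartheta_2\le0.33,\qquad\vartheta_3\le1.561,\qquad\vartheta_1\le(9\cdot0.33+1.561)/10=0.4531 .
\]

The left side of \eqref{eq:reduced} increases with $x_j^+$, so $x_j^+\le y_j$. By \eqref{eq:phib}, a lower bound $x_j\ge t$ from \eqref{eq:box} is preserved if $e^t(1+\vartheta_jt)\le v_j$. Indeed,
\[
e^{4.2}(1+0.4531\cdot4.2)<194,\qquad e^7(1+0.33\cdot7)<3630,\qquad e^{8.3}(1+1.561\cdot8.3)<56200 .
\]
This completes the induction.

\emph{Step 2: there is no limit.} Suppose the iterates converge, and now let $x_j$ denote the limits. By \eqref{eq:reduced} each $\vartheta_j$ converges too, and \eqref{eq:phib} gives
\begin{equation}\label{eq:sandwich}
e^{x_j}(0.96+\vartheta_jx_j)\le v_j\le e^{x_j}(1+\vartheta_jx_j).
\end{equation}
We combine this with \eqref{eq:theta}. We also use that $te^t/(A+A't^2)$ increases for $t>1$ when $A\ge0$ and $A'>0$.

Suppose the references of type 1 omit the pixel of type 3 infinitely often. Then $x_3\ge2x_1\ge8.4$. Passing to the limit along those iterations gives $\vartheta_3\ge129/(1.25x_3^2)$. Hence
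\[
v_3\ge e^{8.4}(0.96+103.2/8.4)>58900,
\]
which is false.

So they select it at all late iterations, and $x_3\le2x_1$. In the limit, the groups of types 1 and 2 have $\sigma^2\le5x_1^2+8x_2^2$, and those of type 3 have $\sigma^2\le5x_1^2<146$. We apply \eqref{eq:sandwich} three times. If $x_2\ge7.4$, then
\[
v_2\ge e^{7.4}\Big(0.96+\frac{129\cdot7.4}{146+8\cdot7.4^2}\Big)>4200 .
\]
Hence $x_2<7.4$ and $8x_2^2<439$. If $x_1\ge4.4$, then
\[
v_1\ge e^{4.4}\Big(0.96+\frac{129\cdot4.4}{10}\Big(\frac9{96.8+439}+\frac1{96.8}\Big)\Big)>203 .
\]
Hence $x_1<4.4$ and $x_3<8.8$. Finally, $\sigma^2\ge1.25x_3^2$ for type 3 and $\sigma^2\ge1.25x_3^2+392$ for type 1. Therefore
\[
v_3\le e^{8.8}\Big(1+\frac{135\cdot8.8}2\Big(\frac1{96.8}+\frac1{488.8}\Big)\Big)<55500 .
\]
This contradicts $v_3=57000$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The convergence theorem of \cite{LLSXX} needs its hypothesis of fixed groups. Under (A1)--(A4), and on sufficiently large images with Gamma noise, the practical algorithm fails to converge with high probability, and the model has no critical point consistent with its own block matching. Any modification that converges to a critical point must accept a matching defect on such images. For $T$ bounded above and $\tau$ bounded below, the best possible defect has order $T/\tau$.

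These results do not concern the quality of the images obtained by early stopping, and they do not estimate how often nonconvergence occurs at ordinary image sizes. The construction uses the dependence of the patchwise fidelity weights on the groups. Other fidelity weights and other normalizations are not covered.

\end{document}
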